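# Thompson Sampling for Stochastic Control: Model Error Can Be Amplified Exponentially

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study Thompson sampling for average reward control when the finite parameter space misses the true system but contains a model whose one-step log-densities are accurate to within $\varepsilon$. Our main result is that the long-run loss can exceed $\varepsilon$ by a factor exponential in the number of states. For all $S\ge2$, $A\ge3$ and $0<\varepsilon<1$, we construct a problem with $S$ states, $A$ controls and known positive transition probabilities, together with a specially chosen $\varepsilon$-net of its reward models. For every prior with full support and every resampling schedule, Thompson sampling almost surely settles on a policy that loses at least $\min\{1,\lceil A/2\rceil^{S-2}\varepsilon\}/(7000S^2)$ per period. Conversely, suppose that every stationary policy is irreducible in every model and that sampling occurs at every stage. Then the prior-averaged regret per period is at most $\varepsilon\min\{A^S,\log 2T\}+\varepsilon\log(2/\varepsilon)+\sqrt{\log(2T)/T}$, up to a factor polynomial in $A$, the largest mean hitting time and the logarithm of the number of models. Periodic restarts tuned to $\varepsilon$ remove the exponential factor.

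**Index Terms**—Bayesian learning, Thompson sampling, model misspecification, discretization, average regret bounds.

## I. INTRODUCTION

This paper asks whether Bayesian adaptive control of a Markov chain tolerates small modeling errors. Kim [1] considered an average reward problem with a finite parameter space $\mathcal P$. He proved that Thompson sampling has average regret $O(T^{-1})$, provided that $\mathcal P$ contains the true system and every state-control pair distinguishes any two models. He also suggested treating a continuous parameter by letting $\mathcal P$ be a discretization. In that case the true system is only close to $\mathcal P$, say within $\varepsilon$. A decision maker who is told which model is close loses $O(\varepsilon)$ per period, with a constant proportional to the largest mean hitting time. One would hope that learning costs at most a further polynomial factor.

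We show that this is false. In a problem with $S$ states, $A\ge3$ controls and known positive transition probabilities, a suitably constructed discretization makes Thompson sampling lose order $\min\{1,\lceil A/2\rceil^{S-2}\varepsilon\}/S^2$ per period (Theorem 6). This happens almost surely, for every prior with full support and every resampling schedule, and although the identifiability assumption of [1] holds. We also show that the exponent has the right order. If all stationary policies are irreducible, then under per-stage sampling and on average over the prior, the amplification is at most $\min\{A^S,\log 2T\}$, up to polynomial factors and a logarithmic term (Theorem 5). With one state this bound is polynomial in $A$, so the exponential effect comes from the dynamics.

The mechanism is as follows. Thompson sampling abandons a model for one that explains the current behavior better, and the new model may recommend a slightly worse policy. Each such move costs little. The moves can, however, be arranged as a counter, in which the same few controls are discarded and readopted exponentially many times.

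The guarantees in [1], their extensions [2]–[4], and the episodic analyses [5], [6] all assume a correctly specified model. The work closest to ours concerns misspecified Thompson sampling. Simchowitz et al. [7] bound the change in total reward over $T$ stages by order $T^2$ times the total variation error of the prior, a bound aimed at short horizons. For bandits with a finite misspecified parameter space, Zhou et al. [8] give a necessary condition for a model to survive, in terms of a matrix of log-likelihood drifts. Dai [9] and Dai, Chen and Qian [10] describe the possible long-run behavior of the posterior. Section VI uses the same drift comparison. We know of no earlier result that determines how the long-run loss of Thompson sampling grows with the number of states. For comparison, algorithms designed for misspecified linear bandits amplify the error by about the square root of the dimension [11].

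Two older streams of literature are also relevant. The first concerns closed-loop learning. Adaptive controllers can converge to models that are right only about the behavior they induce [12], [14], and small modeling errors can destabilize adaptation [13] or derail slow learning [15]. Our results measure this fragility for controlled Markov chains. The second concerns exponentially long runs of the simplex method and of policy iteration [16], [17], which inspired our counter. Our sequence runs toward worse policies, and it is driven by likelihoods rather than by a pivoting rule. The upper bound borrows the posterior sampling identity of [18], the square-root likelihood argument used in [19], and the counting argument of [20].

## II. PROBLEM SETTING

The state space $\mathcal X$, control space $\mathcal U$ and parameter space $\mathcal P$ are finite, with sizes $S$, $A$ and $n$. The initial state is fixed. At stage $t$, control $U_t$ is applied in state $X_t$ and yields a reward $R_t\in[0,1]$. According to model $\gamma\in\mathcal P$, given $(X_t,U_t)=(x,u)$, the pair $(R_t,X_{t+1})$ has law $v_\gamma^{x,u}$ with density $f_\gamma(r\mid x,u)\,q_\gamma(y\mid x,u)$.

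We write $r_\gamma(x,u)$ for the mean reward, $q_\gamma h(x,u)=\sum_y q_\gamma(y\mid x,u)h(y)$, and $\bar R_t=t^{-1}\sum_{s<t}R_s$. The history $H_t$ consists of all states, controls and rewards up to $X_t$. Total variation distance is denoted by $d_{TV}$, and $C$ denotes absolute constants that may change from line to line.

**Assumption 1:** In every model and under every stationary deterministic policy, the expectation of $\min\{t\ge1:X_t=y\}$ is at most $D$, for every $y$ and every initial state.

Such a $D$ exists exactly when all these chains are irreducible. Since some state has stationary probability at most $1/S$, we have $D\ge S$.

We use two standard consequences of Assumption 1 (see [21, Ch. 8] and [22]). First, the optimal average reward $g_\gamma$ satisfies

$$g_\gamma+h_\gamma(x)=\max_u\,(r_\gamma+q_\gamma h_\gamma)(x,u) \tag{1}$$

for a function $h_\gamma$ with $\min h_\gamma=0$ and $\max h_\gamma\le D$. The optimal stationary deterministic policies are those that attain the maximum in every state. We fix one, $\mu_\gamma$, and let

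$$M=|\{\mu_\gamma:\gamma\in\mathcal P\}|\le A^S .$$

Second, let $\varphi_{\gamma,y}(x)\in[0,D]$ be the largest expected time to reach $y$ from $x$ in model $\gamma$, with $\varphi_{\gamma,y}(y)=0$. Then for all $x$ and $u$,

$$1+q_\gamma\varphi_{\gamma,y}(x,u)\le\varphi_{\gamma,y}(x)+D\,\mathbf 1\{x=y\}. \tag{2}$$

The variable $R_t+h_\gamma(X_{t+1})$ lies in $[0,2D]$. Changing its law by $\eta$ in total variation therefore changes its mean by at most $2D\eta$. We use this repeatedly.

**Proposition 2:** Suppose Assumption 1 holds, and let $\gamma,\lambda\in\mathcal P$.

(a) If $d_{TV}(v_\gamma^{y,u},v_\lambda^{y,u})\le\eta$ whenever $u=\mu_\gamma(y)$, then the average reward of $\mu_\gamma$ in model $\lambda$ is within $2D\eta$ of $g_\gamma$.

(b) If the same bound also holds whenever $u=\mu_\lambda(y)$, then $\|h_\gamma-h_\lambda\|_\infty\le4D^2\eta$.

*Proof:* The function $(r_\lambda+q_\lambda h_\gamma)(x,\mu_\gamma(x))$ is within $2D\eta$ of $g_\gamma+h_\gamma(x)$. Averaging over the stationary distribution of $\mu_\gamma$ in model $\lambda$ gives (a).

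For (b), applying (a) in both directions gives $|g_\gamma-g_\lambda|\le2D\eta$. Let $Q$ be the transition matrix of $\mu_\lambda$ in model $\lambda$, and let $F=h_\gamma-h_\lambda$. Evaluating (1) for both models at $u=\mu_\lambda(x)$ gives $F\ge QF-4D\eta$. Stopping the chain when it reaches a maximizer of $F$ yields $\max F-\min F\le4D^2\eta$. Finally, $\min F\le0\le\max F$, because both $h_\gamma$ and $h_\lambda$ have minimum zero. ∎

### Model Error

We call the true system *$\varepsilon$-close to $\theta\in\mathcal P$* if, at every stage, the law of $(R_t,X_{t+1})$ given $(H_t,U_t)$ has a density with respect to $v_\theta^{X_t,U_t}$ taking values in $[e^{-\varepsilon},e^{\varepsilon}]$. This law may depend on the whole history, so unmodeled dynamics are allowed. Its total variation distance from $v_\theta^{X_t,U_t}$ is at most $\varepsilon$. We call $\mathcal P$ an *$\varepsilon$-net* of a family of systems if each member of the family is $\varepsilon$-close to some $\theta\in\mathcal P$.

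### Benchmark and Average Regret

Let $\mathbb P_*$ and $\mathbb E_*$ refer to Thompson sampling in the true system. The benchmark is the best admissible policy $\mu$ for that system, so the average regret is

$$AR(T)=\sup_\mu\mathbb E_*^\mu\bar R_T-\mathbb E_*\bar R_T .$$

We write $AR_\theta(T,\varepsilon)$ for the supremum of $AR(T)$ over all true systems that are $\varepsilon$-close to $\theta$. For any such system, summing (1) along a trajectory gives

$$\sup_\mu\mathbb E_*^\mu\bar R_T\le g_\theta+D/T+2D\varepsilon . \tag{3}$$

The same computation shows that $\mu_\theta$ earns at least $g_\theta-D/T-2D\varepsilon$. Any long-run loss beyond $4D\varepsilon$ is therefore caused by learning.

## III. THOMPSON SAMPLING AND MAIN RESULTS

The decision maker has a prior $\pi_0$ with full support on $\mathcal P$ and is unaware of the model error. Let $\mathcal L_\gamma(H_t)=\prod_{s<t}f_\gamma(R_s\mid X_s,U_s)\,q_\gamma(X_{s+1}\mid X_s,U_s)$.

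**Thompson Sampling:**

*Step 1.* Compute $\pi_t(\gamma)\propto\pi_0(\gamma)\mathcal L_\gamma(H_t)$.

*Step 2.* Draw $\theta_t$ from $\pi_t$.

*Step 3.* Apply $U_t=\mu_{\theta_t}(X_t)$, observe $(R_t,X_{t+1})$, and repeat.

We call this *per-stage* sampling; it is the policy of [1]. Let $\mathcal F_t^-=\sigma(H_t,\theta_0,\dots,\theta_{t-1})$ and $\mathcal F_t=\sigma(\mathcal F_t^-,\theta_t)$. A *resampling schedule* is a sequence $0=\sigma_0<\sigma_1<\cdots$ of almost surely finite $(\mathcal F_t^-)$-stopping times. Step 2 is performed only at those times, and $\theta_t=\theta_{t-1}$ otherwise. Per-stage sampling and the episodic rules of [5], [6] are special cases.

The upper bound rests on the following pathwise estimates. Let $J_\theta(\mu)$ be the average reward of a stationary policy $\mu$ in model $\theta$.

**Lemma 3:** Suppose Assumption 1 holds, sampling is per-stage, and the true system is $\varepsilon$-close to $\theta$ for some $\varepsilon\ge0$. For $0<\omega\le1$, put

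$$Z_t=\log\frac{5nSA}{\pi_0(\theta)}+2\log\frac{(t+2)^2}{\omega},\qquad z_t=2\varepsilon^2t+Z_t,\qquad \rho_t=\sqrt{z_t/t}.$$

There is a constant $L_0=CD^4\sqrt A$ such that, with $\mathbb P_*$-probability at least $1-\omega$, the following hold for all $0\le k<t$:

$$g_{\theta_t}\ge\bar R_t-L_0\rho_t, \tag{4}$$

$$\sum_{s=k}^{t-1}(g_{\theta_s}-R_s)\le L_0t\rho_t, \tag{5}$$

$$\sum_{s<t}|g_{\theta_s}-J_\theta(\mu_{\theta_s})|\le L_0t\rho_t. \tag{6}$$

**Remark 4:** Inequality (4) says that a sampled model cannot promise much less than has already been earned. Inequalities (5) and (6) say that these promises are nearly kept. None of this requires the posterior to stay near $\theta$, and in general it does not.

**Theorem 5 (Upper Bound):** Suppose Assumption 1 holds and sampling is per-stage. Let $K=2nSA$. There is a constant $L=CD^4\sqrt A$ such that, for all $0<\varepsilon<1$, $T\ge1$ and $\theta\in\mathcal P$,

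$$AR_\theta(T,\varepsilon)\le L\varepsilon\min\{M,\log2T\}+\zeta_\theta ,$$

where the numbers $\zeta_\theta=\zeta_\theta(T,\varepsilon)\ge0$ satisfy

$$\sum_\theta\pi_0(\theta)\zeta_\theta\le L\left(\sqrt{\frac{\log KT}{T}}+\varepsilon\log\frac K\varepsilon\right). \tag{7}$$

No identifiability is assumed. For an individual $\theta$, the term $\zeta_\theta$ is at most the right-hand side of (7) divided by $\pi_0(\theta)$. The next theorem shows that the exponential size of $M$ cannot be avoided.

**Theorem 6 (Main Result):** Let $S\ge2$, $A\ge3$, $0<\varepsilon<1$ and $b=\lceil A/2\rceil$. There is a smoothly parameterized family of control problems with $S$ states and $A$ controls, a true system in this family, and a finite $\varepsilon$-net $\mathcal P$ of the family, with the following properties.

(a) All members of the family have the same transition probabilities, each at least $S^{-2}$. Their reward densities are continuous with values in $[1/2,3/2]$. In particular, Assumption 1 holds with $D=S^2$.

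(b) Any two models in $\mathcal P$ have positive relative entropy at every state-control pair, as [1] requires.

(c) The true system is $\varepsilon$-close to a model $\gamma_0\in\mathcal P$ whose optimal policy is also optimal for the true system.

(d) There is a model $\gamma_N\in\mathcal P$ such that, for every prior with full support and every resampling schedule, almost surely $\theta_t=\gamma_N$ for all large $t$. Moreover,

$$\lim_{T\to\infty}AR(T)\ge\frac{\min\{1,\;b^{S-2}\varepsilon\}}{7000\,S^2}.$$

**Remark 7:** Take $\varepsilon=b^{2-S}$, per-stage sampling and $\pi_0(\gamma_0)\ge1/2$. In our construction $\log n$ is then polynomial in $S$ and $A$. The two theorems place the ratio of the long-run loss to $\varepsilon$ between $\lceil A/2\rceil^S$ and $A^S$, up to polynomial factors. With three controls, an error of $2^{2-S}$ already produces a loss of order $S^{-2}$. The decline is slow: by Theorem 5, once the initial learning phase is over, the regret cannot approach its limit until $T$ is doubly exponential in $S$.

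**Corollary 8:** Suppose Assumption 1 holds, $0<\varepsilon<1$, and per-stage Thompson sampling is restarted from $\pi_0$ every $\lceil\varepsilon^{-2}\rceil$ stages. Then its regret satisfies

$$\limsup_{T\to\infty}\sum_\theta\pi_0(\theta)AR_\theta(T,\varepsilon)\le CSL\,\varepsilon\log(K/\varepsilon).$$

## IV. PROOF OF LEMMA 3

Let $\mathbb P_\gamma$ be the law of the process when model $\gamma$ is exactly correct. Let $\bar{\mathbb P}$ be the law obtained by first drawing the correct model $\Theta$ from $\pi_0$. Under $\bar{\mathbb P}$, the conditional law of $\Theta$ given $\mathcal F_t$ is $\pi_t$. On events that concern only the process, $\mathbb P_\theta\le\bar{\mathbb P}/\pi_0(\theta)$.

### A Change of Measure

Under $\mathbb P_\theta$, the one-step log-likelihood ratio of the true system lies in $[-\varepsilon,\varepsilon]$. Its conditional mean is nonpositive, by Jensen's inequality. By Hoeffding's lemma, the density of $\mathbb P_*$ on $\mathcal F_t$ therefore has $p$th moment at most $e^{p^2\varepsilon^2t/2}$. Hölder's inequality gives, for $p>1$ and any $\mathcal F_t$-measurable $Y\in[0,1]$,

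$$\mathbb E_*Y\le e^{p\varepsilon^2t/2}\,(\mathbb E_\theta Y)^{1-1/p}. \tag{8}$$

### Four Concentration Estimates

Define

$$e_\gamma(x,u)=1-\int\sqrt{dv_\gamma^{x,u}\,dv_\theta^{x,u}},$$

$$N_t(y,u)=\sum_{s<t}\mathbf 1\{X_s=y,\,U_s=u\},\qquad \tilde N_t(y,u)=\sum_{s<t}\mathbf 1\{\mu_{\theta_s}(y)=u\},$$

$$W_t=\sum_{s<t}\big[R_s+h_{\theta_s}(X_{s+1})-(r_\theta+q_\theta h_{\theta_s})(X_s,U_s)\big].$$

Thus $N_t$ counts how often a pair was used, and $\tilde N_t$ counts how often it was recommended. Consider the inequalities

$$\sum_{s<t}R_s\le tg_{\theta_t}+D+2D\sqrt{tz_t}, \tag{9}$$

$$\sum_{s<t}e_{\theta_t}(X_s,U_s)\le z_t, \tag{10}$$

$$\tilde N_t(y,u)\le2DN_t(y,u)+26D^2z_t\quad\text{for all }(y,u), \tag{11}$$

$$|W_t|\le2D\sqrt{tz_t}. \tag{12}$$

We bound the probability that each fails at a fixed $t$.

*Inequality (9).* Under $\mathbb P_\gamma$, equation (1) bounds $\sum_{s<t}R_s-tg_\gamma-D$ by a martingale whose increments have conditional range at most $2D$. By the Azuma–Hoeffding inequality, (9) with $\Theta$ in place of $\theta_t$ fails with $\bar{\mathbb P}$-probability at most $e^{-z_t}$. The pairs $(\Theta,H_t)$ and $(\theta_t,H_t)$ have the same law under $\bar{\mathbb P}$, so the same is true of (9).

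*Inequality (10).* Since $\pi_t(\gamma)\le1$, we have

$$\pi_t(\gamma)\le\left(\frac{\pi_0(\gamma)\mathcal L_\gamma(H_t)}{\pi_0(\theta)\mathcal L_\theta(H_t)}\right)^{1/2}.$$

The process $(\mathcal L_\gamma/\mathcal L_\theta)^{1/2}\exp\sum_{s<t}e_\gamma(X_s,U_s)$ is a $\mathbb P_\theta$-supermartingale, because $(1-a)e^a\le1$. Summing over $\gamma$ gives

$$\mathbb E_\theta\exp\sum_{s<t}e_{\theta_t}(X_s,U_s)\le n/\pi_0(\theta).$$

Hence (10) fails with $\mathbb P_\theta$-probability at most $ne^{-z_t}/\pi_0(\theta)$.

*Inequality (11).* Fix $(y,u)$, let $a(\gamma)=\mathbf 1\{\mu_\gamma(y)=u\}$, and put

$$p_s=\sum_\gamma\pi_s(\gamma)a(\gamma),\qquad \Psi_s=\sum_\gamma\pi_s(\gamma)a(\gamma)\varphi_{\gamma,y}(X_s)\in[0,Dp_s].$$

Since $\Psi_{s+1}=\bar{\mathbb E}[a(\Theta)\varphi_{\Theta,y}(X_{s+1})\mid\mathcal F_{s+1}]$, inequality (2) gives

$$\bar{\mathbb E}[\Psi_{s+1}\mid\mathcal F_s]\le\Psi_s-p_s+Dp_s\mathbf 1\{X_s=y\}.$$

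This conditional expectation is also at most $Dp_s$. Define

$$I_s=a(\theta_s)\big(\tfrac12-D\mathbf 1\{X_s=y\}\big)+\Psi_{s+1}-\Psi_s .$$

Then $|I_s|\le2D$. Given $\mathcal F_s^-$, the variable $a(\theta_s)$ has mean $p_s$. Hence $I_s$ has conditional mean at most $-p_s/2$, and $|I_s|$ has conditional mean at most $3Dp_s$. The conditional second moment of $I_s$ is therefore at most $6D^2p_s$.

Using $e^x\le1+x+x^2$ for $|x|\le1$, we obtain $\bar{\mathbb E}[e^{I_s/(12D^2)}\mid\mathcal F_s^-]\le1$. Outside an event of $\bar{\mathbb P}$-probability $e^{-z_t}$, it follows that

$$\tfrac12\tilde N_t(y,u)-DN_t(y,u)+\Psi_t-\Psi_0=\sum_{s<t}I_s\le12D^2z_t .$$

Since $\Psi_t\ge0$, $\Psi_0\le D$ and $z_t\ge1$, this gives (11) for the chosen pair. There are $SA$ pairs.

*Inequality (12).* The process $W_t$ is a $\mathbb P_\theta$-martingale. By the Azuma–Hoeffding inequality, (12) fails with probability at most $2e^{-z_t}$.

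Altogether, one of (9)–(12) fails at stage $t$ with $\mathbb P_\theta$-probability at most

$$\frac{5nSA\,e^{-z_t}}{\pi_0(\theta)}=\frac{e^{-2\varepsilon^2t}\,\omega^2}{(t+2)^4}.$$

By (8) with $p=2$, the $\mathbb P_*$-probability is at most $\omega/(t+2)^2$. Thus (9)–(12) hold for all $t$ with $\mathbb P_*$-probability at least $1-\omega$. We now work on this event.

### The Pathwise Estimates

Inequality (4) follows from (9). By (10), (11) and $e_\gamma\le1$,

$$e_{\theta_t}(y,u)\big(1+\tilde N_t(y,u)\big)\le29D^2z_t .$$

Total variation is at most $\sqrt{2e_\gamma}$, so

$$d_{TV}(v_{\theta_t}^{y,u},v_\theta^{y,u})\le8D\sqrt{\frac{z_t}{1+\tilde N_t(y,u)}}\qquad\text{for all }(y,u). \tag{13}$$

Let $\kappa_s=\max_y\big(1+\tilde N_s(y,\mu_{\theta_s}(y))\big)^{-1/2}$. Since $\sum_u\tilde N_t(y,u)=t$ for each $y$,

$$\sum_{s<t}\kappa_s\le\sum_{y,u}2\sqrt{\tilde N_t(y,u)}\le2S\sqrt{At}. \tag{14}$$

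Put $\eta_s=16D^2\sqrt{z_s}\,\kappa_s$. By (13) and Proposition 2(a), $|g_{\theta_s}-J_\theta(\mu_{\theta_s})|\le\eta_s$. Together with (14) and $S\le D$, this proves (6).

Next, $\tilde N_s\le\tilde N_{s+1}\le\tilde N_s+1$. By (13), both $\theta_s$ and $\theta_{s+1}$ are within $CD\sqrt{z_{s+1}}(\kappa_s+\kappa_{s+1})$ of $\theta$ in total variation, at every pair used by either of their policies. Proposition 2(b) then gives

$$\|h_{\theta_s}-h_{\theta_{s+1}}\|_\infty\le CD^3\sqrt{z_{s+1}}\,(\kappa_s+\kappa_{s+1}).$$

Finally, (1) and (13) give $g_{\theta_s}+h_{\theta_s}(X_s)\le(r_\theta+q_\theta h_{\theta_s})(X_s,U_s)+\eta_s$. Therefore

$$g_{\theta_s}-R_s\le h_{\theta_{s+1}}(X_{s+1})-h_{\theta_s}(X_s)+\|h_{\theta_s}-h_{\theta_{s+1}}\|_\infty+\eta_s-(W_{s+1}-W_s).$$

Sum over $k\le s<t$. The first two terms telescope to at most $D$. By (12) and (14), the remaining terms total at most $CD^3S\sqrt{Atz_t}$. This proves (5). ∎

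## V. PROOF OF THEOREM 5 AND COROLLARY 8

Regret is at most one, so we may assume $\varepsilon\le e^{-2}$. We first show that the running average reward falls slowly, and then that it cannot fall far. Both arguments take place on the event of Lemma 3 and use the fact that $\rho_t$ is decreasing.

### The Loss While Time Doubles

Let $k\ge1$, and let $t\in[k,2k]$ minimize $\bar R_t$ over that range. By (4) and (5),

$$t\bar R_t\ge k\bar R_k+(t-k)(\bar R_t-L_0\rho_k)-L_0t\rho_k .$$

Rearranging gives

$$\min_{k\le t\le2k}\bar R_t\ge\bar R_k-3L_0\rho_k . \tag{15}$$

### A Gap That Cannot Be Crossed

Fix $k\ge1$ and let $\Delta=6L_0\rho_k$. Consider the $M+1$ disjoint open intervals $(\bar R_k-(i+1)\Delta,\ \bar R_k-i\Delta)$, $0\le i\le M$. At least one contains none of the values $J_\theta(\mu_\gamma)$. Call it $(v-\Delta,v)$.

We claim that $\bar R_t\ge v-2L_0\rho_k$ for all $t\ge k$. This is clear for $t=k$. Suppose it holds at all stages $s\in[k,t)$. For such $s$, (4) gives $g_{\theta_s}\ge v-\Delta/2$. Put $d_s=|g_{\theta_s}-J_\theta(\mu_{\theta_s})|$.

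If $J_\theta(\mu_{\theta_s})\ge v$, then $g_{\theta_s}\ge v-d_s$. Otherwise $J_\theta(\mu_{\theta_s})\le v-\Delta$, so $d_s\ge\Delta/2$, and again $g_{\theta_s}\ge v-d_s$. Now (5) and (6) give

$$t\bar R_t\ge k\bar R_k+(t-k)v-2L_0t\rho_t\ge t(v-2L_0\rho_k),$$

which proves the claim. Consequently,

$$\inf_{t\ge k}\bar R_t\ge\bar R_k-(6M+2)L_0\rho_k . \tag{16}$$

### Combining the Two Estimates

From now on, let

$$p=\log(1/\varepsilon),\qquad k=\min\{T,\lfloor1/(p\varepsilon^2)\rfloor\},\qquad\omega=1/k,\qquad s_\theta=\sqrt{Z_k/k}.$$

Since $Z_{2^ik}\le(1+3i)Z_k$, we have $\rho_{2^ik}\le\sqrt2\,\varepsilon+C2^{-i/3}s_\theta$. Applying (15) $i$ times gives

$$\bar R_t\ge\bar R_k-CL_0(i\varepsilon+s_\theta)\qquad\text{for }k\le t\le2^ik .$$

We use this in two ways. One choice is $i=\lceil\log_2T\rceil$. The other is $i=\lceil3\log_2M\rceil\le3M$, followed by (16) at stage $2^ik$. Taking the better bound, and allowing for the exceptional event, we obtain

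$$\mathbb E_*[\bar R_k-\bar R_T]\le CL_0\big(\varepsilon\min\{M,\log2T\}+s_\theta\big)+1/k . \tag{17}$$

### The Initial Stages

Define

$$Y=\frac1{2Dk}\sum_{s<k}\big[g_\theta+h_\theta(X_s)-(r_\theta+q_\theta h_\theta)(X_s,U_s)\big],\qquad y_\theta=2D\,\mathbb E_\theta Y .$$

By (1), $Y\in[0,1]$. Telescoping gives

$$y_\theta\le\mathbb E_\theta[g_\theta-\bar R_k]+D/k,\qquad \mathbb E_*[g_\theta-\bar R_k]\le2D\,\mathbb E_*Y+D/k+2D\varepsilon .$$

We have $p\varepsilon^2k\le1$ and $\varepsilon^{-1/p}=e$. Hence (8) implies $\mathbb E_*Y\le e^{3/2}\max\{\varepsilon,\mathbb E_\theta Y\}$. Combining this with (17),

$$g_\theta-\mathbb E_*\bar R_T\le CL_0\varepsilon\min\{M,\log2T\}+C(y_\theta+L_0s_\theta). \tag{18}$$

By (3), the same bound holds for $AR_\theta(T,\varepsilon)$ after enlarging $C$. We take $\zeta_\theta$ to be its last term.

It remains to average over the prior. Since $\bar{\mathbb E}g_\Theta=\bar{\mathbb E}g_{\theta_s}$ for every $s$,

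$$\sum_\theta\pi_0(\theta)\,\mathbb E_\theta[g_\theta-\bar R_k]=\sum_\theta\pi_0(\theta)\,\mathbb E_\theta\Big[\frac1k\sum_{s<k}(g_{\theta_s}-R_s)\Big]\le\sum_\theta\pi_0(\theta)\Big(L_0s_\theta+\frac1k\Big).$$

The last step is (5), applied with zero model error. The entropy of $\pi_0$ is at most $\log n$, so Jensen's inequality gives

$$\sum_\theta\pi_0(\theta)\zeta_\theta\le CL_0\sqrt{\log(Kk)/k}.$$

If $k=T$, this is the first term of (7). Otherwise $1/(2p\varepsilon^2)\le k\le\varepsilon^{-2}$, and it is bounded by the second term. ∎

*Proof of Corollary 8:* Conditionally on the past, the system in each block is $\varepsilon$-close to $\theta$. Apply (18) to each block with $T=\lceil\varepsilon^{-2}\rceil$. The initial state of a block may depend on $\theta$, so we replace $\zeta_\theta$ by its sum over the $S$ possible initial states. Then (3) and (7) give the result. ∎

## VI. PROOF OF MAIN RESULT: THEOREM 6

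### A. The Control Problem

Let $\mathcal X=\{0,\dots,S-1\}$ and $\mathcal U=\{0,\dots,A-1\}$. Put

$$\beta=1-\frac1S,\qquad\delta=\frac{\min\{\varepsilon,b^{2-S}\}}{400},\qquad w_i=(b\beta)^{i-1}\delta\quad(1\le i\le S-1).$$

The $w_i$ are nondecreasing and at most $1/400$. Since $b^{S-2}\ge S/2$, we also have $\delta\le1/(200S)$.

Define a successor $\phi(x,u)$, equal to $x-1$ if $x\ge2$ and $u$ is even, and equal to $0$ otherwise. From $(x,u)$, the system moves to $\phi(x,u)$ with probability $\beta$, and to a uniformly chosen state with probability $1-\beta$. Every transition probability is at least $S^{-2}$.

A member of the family is a *cost table* $c'\in[-1/2,1/2]^{\mathcal X\times\mathcal U}$. Its reward density at $(x,u)$ is $f^a(r)=1+a(1-2r)$ on $[0,1]$, with $a=c'(x,u)$. This proves (a). The density $f^a$ has mean $1/2-a/6$, so maximizing reward means minimizing cost. Pinsker's inequality, the $\chi^2$ bound on relative entropy and $f^a\ge1/2$ give

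$$\tfrac18(a-a')^2\le\mathrm{KL}(f^a\,\|\,f^{a'})\le(a-a')^2,\qquad|\log(f^a/f^{a'})|\le2|a-a'|. \tag{19}$$

The true cost table is

$$c(x,u)=\delta\,\mathbf 1\{u\ne0\}\quad(x=0,1),\qquad c(x,u)=\lceil u/2\rceil\,\beta w_{x-1}\quad(x\ge2).$$

All its entries lie in $[0,1/400]$.

For a stationary policy $\mu$, let $V^\mu$ solve

$$V^\mu(x)=c(x,\mu(x))+\beta V^\mu(\phi(x,\mu(x))).$$

Substitution shows that $V^\mu$ is a relative cost function for $\mu$, with average cost $S^{-2}\sum_xV^\mu(x)$. The same is true for any other cost table. In particular, $\mu$ is the unique optimal policy for a table if, in each state, every other control makes the right-hand side of this equation strictly larger.

For the true table, the unique optimal policy is $\mu_0\equiv0$, and $V^{\mu_0}=0$. If $\mu(0)=0$, then $V^\mu(0)=0$, and induction gives $0\le V^\mu(x)\le w_x$ for $x\ge1$.

### B. A Long Sequence of Cheap Switches

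Consider changing a policy $\mu$ at one state $x\ge1$ to a control $u$. Call this switch *cheap* if

$$c(x,u)+\beta V^\mu(\phi(x,u))\le V^\mu(x)+\delta .$$

**Lemma 9:** There are distinct policies $\mu_0,\dots,\mu_N$, each obtained from its predecessor by a cheap switch, with $V^{\mu_N}(S-1)=w_{S-1}$.

*Proof:* We prove the following by induction on $i\ge1$. A policy that uses control $0$ in states $0,\dots,i$ can be led, by cheap switches in states $1,\dots,i$, to a policy with $V(i)=w_i$. Controls in higher states do not affect these values.

For $i=1$, switch state $1$ to control $1$. For $i\ge2$, suppose state $i$ uses control $2a$ and all lower states use $0$; initially $a=0$. By the induction hypothesis we can reach $V(i-1)=w_{i-1}$, and then $V(i)=(a+1)\beta w_{i-1}$. If $a=b-1$, this equals $w_i$ and we are done. Otherwise, proceed as follows.

1. Switch state $i$ to control $2a+1$. This control costs $(a+1)\beta w_{i-1}$ and has successor $0$, so $V(i)$ is unchanged.
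2. Return states $1,\dots,i-1$ to control $0$, in that order. Each switch makes the value of its state zero, so it is cheap.
3. Switch state $i$ to control $2a+2$. This control also costs $(a+1)\beta w_{i-1}$, and now $V(i-1)=0$. Again $V(i)$ is unchanged.

We are back in the starting position with $a+1$ in place of $a$, which completes the induction. Take $i=S-1$, and erase any loops from the resulting sequence of policies. ∎

### C. The Parameter Space

The space $\mathcal P$ consists of three kinds of cost tables.

- The model $\gamma_0$ has costs $c+6\delta$.
- For $1\le j\le N$, the model $\gamma_j$ agrees with $c$ at every pair used by $\mu_{j-1}$. It has cost $c-2\delta$ at the one new pair $(x_j,\mu_j(x_j))$ used by $\mu_j$. It has cost $1/4$ at all other pairs.
- The *grid models* are all tables with entries in $(-1/2,1/2)$ that differ from $c$, at every pair, by an odd multiple of $18\delta$.

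Every table in the family is entrywise within $36\delta$ of a grid model. By (19), $\mathcal P$ is an $\varepsilon$-net and the true system is $\varepsilon$-close to $\gamma_0$. Also $n\le A^S+\delta^{-SA}$.

We check that $\mu_j$ is the unique optimal policy of $\gamma_j$. For $j=0$, adding a constant to all costs changes nothing, which proves (c). For $j\ge1$, let $V_j$ be the value function of $\mu_j$ under the costs of $\gamma_j$. It takes values in $[-2\delta,1/400]$, so any control of cost $1/4$ is strictly worse.

The only remaining alternative is the old control $\mu_{j-1}(x_j)$ in state $x_j$. Below $x_j$ we have $V_j=V^{\mu_{j-1}}$, so this alternative has value $V^{\mu_{j-1}}(x_j)$. Because the switch was cheap, $V_j(x_j)\le V^{\mu_{j-1}}(x_j)-\delta$. The alternative is therefore strictly worse.

Next we compare how well the models fit. Let $\nu$ be any distribution on $\mathcal X$ with all entries at least $S^{-2}$. For a model $\lambda$ with cost table $c_\lambda$, put

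$$\ell(\lambda,j)=\sum_x\nu(x)\,\mathrm{KL}\big(f^{c(x,\mu_j(x))}\,\big\|\,f^{c_\lambda(x,\mu_j(x))}\big).$$

By (19), we have the following.

- $\ell(\gamma_{j+1},j)=0$ for $j<N$.
- $0<\ell(\gamma_j,j)\le4\delta^2$ for $j\ge1$.
- The relative entropy for $\gamma_0$ lies in $[4.5\delta^2,36\delta^2]$ at every pair.
- The relative entropy for a grid model exceeds $40\delta^2$ at every pair.
- $\ell(\gamma_k,j)\ge1/(200S^2)>36\delta^2$ if $k\ge1$ and $k\notin\{j,j+1\}$.

For the last item, recall that $\mu_{k-1}$ and $\mu_k$ differ in only one state, and that $\mu_j$ equals neither of them. So $\mu_j$ uses some pair that neither of them uses. There $\gamma_k$ has cost $1/4$, an error of at least $1/5$.

It follows that, for every $0\le j\le N$,

$$\ell(\gamma_{j+1},j)<\ell(\gamma_j,j)<\ell(\lambda,j)\qquad\text{for all }\lambda\notin\{\gamma_j,\gamma_{j+1}\}, \tag{20}$$

where the terms involving $\gamma_{j+1}$ are omitted if $j=N$. By compactness, these inequalities hold with a margin that is uniform in $\nu$.

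Finally, perturb all entries of all models slightly, so that no two models agree at any pair. This gives (b). A small enough perturbation preserves the net property, (c), the unique optimal policies of the $\gamma_j$, and (20). It also preserves the fact that $\gamma_0$ fits strictly better than every grid model at every pair.

### D. The Posterior Follows the Sequence

**Lemma 10:** For every $p>0$ there is a $p'>0$ with the following property. Let $\sigma$ be a resampling time at which $\pi_\sigma(\gamma_j)\ge p$. Given $\mathcal F_\sigma^-$, the following holds with probability at least $p'$:

- if $j<N$, then $\pi_{\sigma'}(\gamma_{j+1})\ge p'$ at some resampling time $\sigma'\ge\sigma$;
- if $j=N$, then $\theta_t=\gamma_N$ for all $t\ge\sigma$.

*Proof:* Condition on $\mathcal F_\sigma^-$. Let $\mathbb P^j$ be the law of the process when every draw from $\sigma$ onward is forced to equal $\gamma_j$. Restrict the actual law to the event that the draws before a given later resampling time all equal $\gamma_j$. Up to that time, the restricted law has density $\prod\pi_t(\gamma_j)$ with respect to $\mathbb P^j$, where the product runs over the times of those draws. This density is positive, so resampling times are also finite under $\mathbb P^j$.

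All models share their transition probabilities, so $\pi_t$ is determined before $X_t$ is drawn. Let $\mathcal G_t$ be the information available at that moment. Given $\mathcal G_t$, the law of $X_t$ has all entries at least $S^{-2}$.

Under $\mathbb P^j$, let $\xi_t$ be the increment of $\log(\pi_t(\lambda)/\pi_t(\gamma_j))$ from $t$ to $t+1$. Then $|\xi_t|\le\log3$. For $t>\sigma$, its mean given $\mathcal G_t$ is $\ell(\gamma_j,j)-\ell(\lambda,j)$, with $\nu$ the conditional law of $X_t$. By (20) and Hoeffding's lemma, there are constants $\alpha,\chi\in(0,1)$, depending only on the control problem and $\mathcal P$, such that for $t>\sigma$,

$$\mathbb E^j[e^{-\alpha\xi_t}\mid\mathcal G_t]\le\chi\ \ \text{if }\lambda=\gamma_{j+1},\qquad \mathbb E^j[e^{\alpha\xi_t}\mid\mathcal G_t]\le\chi\ \ \text{if }\lambda\notin\{\gamma_j,\gamma_{j+1}\}. \tag{21}$$

Define

$$Y_t=\frac{\pi_t(\gamma_{j+1})}{\pi_t(\gamma_j)},\qquad O_t=\sum_{\lambda\notin\{\gamma_j,\gamma_{j+1}\}}\frac{\pi_t(\lambda)}{\pi_t(\gamma_j)},$$

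with $Y_t=0$ if $j=N$. Each ratio is at most $1/p$ at time $\sigma$ and at most $3/p$ at time $\sigma+1$. By (21) and the subadditivity of $x^\alpha$,

$$\mathbb E^j\sum_{t\ge\sigma}O_t^\alpha\le\frac{4n}{p(1-\chi)} .$$

If $j<N$, then (21) also shows that $Y_t\to\infty$ almost surely. Suppose $Y_t$ enters an interval $[e^{-m-1},e^{-m})$ after time $\sigma$. By (21) and Markov's inequality, it lies in that interval $s$ stages later with probability at most $e\chi^s$. Summing over $s\ge0$ and $m\ge0$, and including the term $t=\sigma$, gives

$$\mathbb E^j\sum_{t\ge\sigma}Y_t\mathbf 1\{Y_t<1\}\le\frac6{1-\chi}.$$

This bound does not depend on how small $Y_\sigma$ is.

Let $\sigma'$ be the first resampling time from $\sigma$ onward with $Y_{\sigma'}\ge1$. It is finite if $j<N$ and infinite if $j=N$. Put $\Gamma=20n/(p(1-\chi))$. By Markov's inequality, the event

$$\sum_{\sigma\le t\le\sigma'}O_t^\alpha+\sum_{\sigma\le t<\sigma'}Y_t\mathbf 1\{Y_t<1\}\le\Gamma \tag{22}$$

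has $\mathbb P^j$-probability at least $1/2$. Now

$$-\log\pi_t(\gamma_j)=\log(1+O_t+Y_t)\le O_t^\alpha/\alpha+Y_t .$$

On the event (22), the product of $\pi_t(\gamma_j)$ over resampling times in $[\sigma,\sigma')$ is therefore at least $e^{-\Gamma/\alpha}$. So, with actual probability at least $\frac12e^{-\Gamma/\alpha}$, all draws in $[\sigma,\sigma')$ equal $\gamma_j$ and (22) holds. For $j=N$, this follows by letting the number of draws tend to infinity, and it is the required conclusion. For $j<N$, on the same event,

$$\pi_{\sigma'}(\gamma_{j+1})=\frac{Y_{\sigma'}}{1+O_{\sigma'}+Y_{\sigma'}}\ge\frac1{2+\Gamma^{1/\alpha}} .$$

Take $p'$ to be the smaller of these two constants. ∎

We now prove (d). Let $E$ be the event that $\theta_t=\gamma_N$ for all large $t$. Applying Lemma 10 at most $N+1$ times gives a constant $c_*>0$ with the following property. At any resampling time at which some $\gamma_j$ has posterior mass at least $1/(2N+2)$, the conditional probability of $E$ is at least $c_*$.

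For a grid model $\lambda$, the process $\log(\pi_t(\lambda)/\pi_t(\gamma_0))$ has bounded increments and uniformly negative drift, whatever controls are applied. The total posterior mass of the grid models therefore tends to zero almost surely. Hence, almost surely,

$$\mathbb P_*(E\mid\mathcal F^-_{\sigma_m})\ge c_*\qquad\text{for all large }m .$$

By Lévy's zero–one law, these conditional probabilities converge to $\mathbf 1_E$. Thus $\mathbb P_*(E)=1$.

On $E$, the policy $\mu_N$ is eventually applied at every stage. Its Poisson equation and the strong law for martingales with bounded increments show that $\bar R_T$ converges almost surely to its true average reward. The optimal average cost is zero. By bounded convergence and $\beta^{S-2}\ge1/e$,

$$\lim_{T\to\infty}AR(T)=\frac1{6S^2}\sum_xV^{\mu_N}(x)\ge\frac{w_{S-1}}{6S^2}\ge\frac{b^{S-2}\delta}{6eS^2}\ge\frac{\min\{1,\;b^{S-2}\varepsilon\}}{7000\,S^2}.\qquad∎$$

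**Remark 11:** The proof uses only that the log-likelihood increments are bounded and that their drifts have the stated signs. Theorem 6 therefore remains true if the likelihood in Step 1 is raised to any fixed positive power.

## VII. CONCLUDING REMARKS

A finite parameter space can approximate every system in a family to within $\varepsilon$ and still lead Thompson sampling to a policy whose loss is exponentially larger than $\varepsilon$. In our example, changing the prior, resampling less often and tempering the likelihood all fail to prevent this. For irreducible problems and per-stage sampling, the number of stationary policies bounds the prior-averaged amplification up to polynomial and logarithmic terms. Periodically discarding old data removes the exponential factor when $\varepsilon$ is known.

Several questions remain open. Our bounds leave the base of the exponential between $\lceil A/2\rceil$ and $A$. The net in Theorem 6 is built for the purpose, and its models are only very weakly separated at some pairs. We do not claim that a regular grid behaves in the same way, and it would be useful to characterize the nets that are safe. Finally, Theorem 5 assumes that every policy visits every state, and we have not determined the amplification for episodic sampling in problems that are only weakly communicating.
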